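# Exemplar-Based Hierarchical Dirichlet Process Clustering: Constant-Factor Rounding at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Small-variance asymptotics turn the hierarchical Dirichlet process into a clustering objective in which every group of data points pays for each cluster it uses. The exemplar-based version has a convex group-sparse relaxation, which is known to be exact for well-separated clusters. We study this relaxation without any separation. When the groups are nested, to any depth, we round it in randomized polynomial time. The expected loss is a factor of at most 1.92 for metric dissimilarities and at most 3 for squared metrics. Opening costs may depend on the exemplar, provided the group penalties do not. This improves the ratio 4.237 of Svitkina and Tardos for facility location with hierarchical costs, which also required identical opening costs. In contrast, with two crossed groupings of Euclidean data the integrality gap is unbounded.

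## 1 Introduction

MAD-Bayes [1, 2] replaces inference in a nonparametric Bayesian model by a penalized clustering problem. The Dirichlet process (DP) gives a penalty for each cluster. The hierarchical Dirichlet process (HDP) adds a penalty whenever a dataset uses a cluster. The write-up [3] (see also [4]) relaxes the exemplar-based versions of these problems to a convex program, and proves it exact under separation conditions. Related recovery results for k-medoids appear in [5, 6].

Two questions remain. How good is the convex program when the data are not separated? And for which structural regularizers does the approach work? We show that its gap is bounded by a constant for all nested groupings, such as words within documents within corpora, however many levels they have. We also show that no constant bound holds for crossed groupings, such as documents grouped both by author and by year.

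**Earlier work.** The following results concern metric dissimilarities.

- Without groups, the problem is facility location. The integrality gap is about 1.463 [7, 8].
- With two levels, it is facility location with service installation costs. Shmoys, Swamy and Levi [9] obtained the ratio 2.391 by LP rounding, and Xu and Zhang [10] obtained 1.808. At two levels the latter remains better than our ratio.
- For arbitrary depth, Svitkina and Tardos [11] gave a $(4.237+\varepsilon)$-approximation by local search, when all costs are identical across facilities.
- For general submodular penalties, Abbasi et al. [12] round the relaxation with loss $O(\log\log N)$. They allow either additive or multiplicative dependence on the facility. Lower bounds and integrality gaps for general submodular penalties are studied in [13]. Our lower bound needs only two partitions of the data and a single penalty value.

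To our knowledge, no constant bound on the integrality gap was known at arbitrary depth. Nor was any constant-factor algorithm known there with facility-dependent opening costs.

**Method.** Rounding one level at a time displaces a point at every level, so the loss grows with the depth. We instead give the fractional exemplars random arrival times, shared by all levels. A point may only move to an exemplar that arrived earlier, and it stops once the arrival time is below a threshold. The expected number of moves is then bounded, regardless of the number of levels.

Shared random clocks go back to correlated rounding [14]. An, Norouzi-Fard and Svensson [15] followed paths defined by such clocks in dynamic facility location. We also use filtering at a random threshold [16], sampling with a fallback [17], and the reduction to step profiles [18]. The lower bound combines Kneser graphs [19] with a Ramsey argument in the spirit of [20].

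## 2 Formulation

Let $\mathcal N=[N]$ be the data points and $\mathcal J$ a finite set of candidate exemplars. Both lie in a metric space with distance $\rho$, and points may coincide. Exemplar-based clustering takes $\mathcal J=\mathcal N$. The dissimilarity is $d_{ij}=\rho(i,j)^q$ for a fixed $q\ge1$.

Let $\mathcal G$ be a family of nonempty subsets of $\mathcal N$, called groups. Given opening costs $\lambda_j\ge0$ and penalties $\theta_G\ge0$, an assignment $M:\mathcal N\to\mathcal J$ has cost

$$f(M)=\sum_i d_{i,M(i)}+\sum_{j\in M(\mathcal N)}\lambda_j+\sum_{G\in\mathcal G}\theta_G\,|M(G)|. \tag{1}$$

The convex structural-regularized program minimizes

$$F(w)=\sum_{i,j}d_{ij}w_{ij}+\sum_j\lambda_j\max_i w_{ij}+\sum_{G\in\mathcal G}\theta_G\sum_j\max_{i\in G}w_{ij} \tag{2}$$

over $w\ge0$ with $\sum_jw_{ij}=1$ for every $i$. It can be written as a linear program of polynomial size, and $\min F\le\min f$.

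DP corresponds to $\mathcal G=\emptyset$ and $\lambda_j=\lambda$. For HDP, $\mathcal G$ is the partition into datasets and $\theta_G=\theta$. We call $\mathcal G$ **nested** if any two groups are disjoint or one contains the other.

## 3 Approximation Guarantees

### 3.1 Notation

For a feasible $w$, write

$$\bar d_i=\sum_jd_{ij}w_{ij},\qquad \xi_j=\max_iw_{ij},\qquad \zeta_{Gj}=\max_{i\in G}w_{ij}.$$

The $q$-norm of a nonnegative random variable $Z$ is $(\mathbb EZ^q)^{1/q}$. The exponential integral is $E_1(x)=\int_x^\infty e^{-t}t^{-1}\,dt$. In running times, an elementary real operation or a draw of a uniform random variable counts as one step.

### 3.2 Main Theorems

**Theorem 1.** *For each $q\ge1$ there is a constant $C_q$, with $C_1=1.92$ and $C_2=3$, such that the following holds. If $\mathcal G$ is nested and $w$ is feasible, then in expected polynomial time one can draw an assignment $M$ with*

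$$\mathbb E\,d_{i,M(i)}\le C_q\,\bar d_i,\qquad \mathbb P\big(j\in M(\mathcal N)\big)\le C_q\,\xi_j,\qquad \mathbb E|M(G)|\le C_q\sum_j\zeta_{Gj} \tag{3}$$

*for all $i\in\mathcal N$, $j\in\mathcal J$ and $G\in\mathcal G$. In particular, $\mathbb Ef(M)\le C_qF(w)$.*

**Example of HDP.** Take any points in Euclidean space with $d_{ij}=\|x_i-x_j\|^2$, grouped by a tree of any depth. Each node of the tree may have its own penalty. Then

$$\min F\le\min f\le3\min F,$$

and rounding a minimizer of $F$ gives expected cost at most $3\min F$.

**Remark.** The rounding never looks at $\lambda$ or $\theta$. It can also nearly preserve the expected number of clusters in all groups at once. For $0<\varepsilon\le1$, the last two factors in Eq. (3) can be replaced by $1+\varepsilon$, if the first is replaced by $O_q(\varepsilon^{-1}\log^q(2/\varepsilon))$. See Section 3.3.4.

**Theorem 2.** *For every $q\ge1$ and every $C$, there is an instance with $\min f\ge C\min F>0$ of the following kind. The points lie in a Euclidean space and $\mathcal J=\mathcal N$. The groups are the parts of two partitions of $\mathcal N$. All groups have the same penalty $\theta>0$, and all exemplars have the same opening cost $\lambda$, which may be any number in $[0,\theta]$.*

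Suppose that each point carries a label for each of several factors. A *design* is a family $\mathcal S$ of sets of factors. Each $S\in\mathcal S$ partitions the data according to the labels on $S$, and the parts are groups with a common penalty $\theta_S\ge0$.

**Corollary 1.** *Fix $q\ge1$ and a design $\mathcal S$. The integrality gap of Eq. (2) is bounded over all datasets and penalties if and only if $\mathcal S$ is a chain under inclusion.*

*Proof.* A chain gives nested groups, so Theorem 1 applies. Otherwise take incomparable $S,S'\in\mathcal S$. Encode the two partitions of Theorem 2 by a factor in $S\setminus S'$ and a factor in $S'\setminus S$. Make the other factors constant and the other penalties zero. □

The guarantee extends to the original HDP objective of [1], whose centers are unrestricted.

**Corollary 2.** *Consider Eq. (1) with nested groups, squared Euclidean distances, a common opening cost, and centers anywhere in $\mathbb R^m$. For each fixed $\varepsilon>0$, it has a randomized polynomial-time algorithm with expected ratio $3(1+\varepsilon)$.*

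*Proof.* Following [21], let $\mathcal J$ consist of all averages of $n=\lceil1/\varepsilon\rceil$ data points, with repetition. The average of $n$ independent uniform draws from a cluster has expected cost $1+1/n$ times that of the centroid. So restricting the centers to $\mathcal J$ loses at most a factor $1+\varepsilon$. Now apply Theorem 1. □

Group penalties may also be scaled by the exemplar, at the price of a larger constant.

**Corollary 3.** *Let $\mathcal G$ be nested and $\lambda_j=0$. Suppose that group $G$ pays $\theta_Gs_j$ for using exemplar $j$, where $s_j>0$. The corresponding relaxation can be rounded with expected loss bounded in terms of $q$ alone.*

*Proof.* Losing a factor 2, assume that each $s_j$ is a power of 2. Restrict row $i$ of $w$ to $\mathcal J_i=\{j:d_{ij}\le2\bar d_i\}$ and renormalize. By Markov's inequality, each entry at most doubles. Let $\sigma_i=\min_{j\in\mathcal J_i}s_j$.

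For each value $\sigma$, apply Theorem 1 to the points with $\sigma_i=\sigma$. Then replace each exemplar $j$ that they use by the candidate $j'$ nearest to $j$ with $s_{j'}\le\sigma$. A point $i$ assigned to $j$ has

$$\rho(i,j')\le2\rho(i,j)+(2\bar d_i)^{1/q},$$

so its expected cost is $O_q(\bar d_i)$. The expected payment of $G$ is at most

$$\theta_G\sum_\sigma\sigma\cdot2C_q\sum_{j:\,s_j\ge\sigma}\zeta_{Gj}\le4C_q\,\theta_G\sum_js_j\zeta_{Gj}.\qquad\square$$

### 3.3 Proof of Theorem 1

If $\mathcal N$ is not a group, add it with penalty zero. The groups containing any given point then form a chain ending in $\mathcal N$.

Fix parameters $\gamma>0$ and $a_0\in(0,1)$, and draw $a$ uniformly from $[a_0,1]$. Define

$$\kappa(t)=1+\frac{3^q-1}{q}\,\ln\frac t\gamma,\qquad t\ge\gamma.$$

#### 3.3.1 The rounding

Give $\Omega=\mathcal J\times[0,1]$ the product of counting and Lebesgue measure, written $|\cdot|$. Set

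$$A_i=\{(j,u):u<w_{ij}\},\qquad Y_G=\bigcup_{i\in G}A_i.$$

Then $|A_i|=1$ and $|Y_G|=\sum_j\zeta_{Gj}$.

Order $A_i$ by the distance $\rho(i,j)$, breaking ties by $j$ and then by $u$. Let $r_i(s)$ be the distance reached at cumulative measure $s\in(0,1]$. This function is nondecreasing, and $\int_0^1r_i(s)^q\,ds=\bar d_i$. Let $B_i\subset A_i$ be the initial part of measure $a$, and put $R_i=r_i(a)$. Thus all of $B_i$ is within distance $R_i$ of $i$.

Independently of $a$, draw a Poisson process of unit intensity on $\Omega\times(0,\infty)$. We call its points *arrivals*. An arrival $p=((j,u),t)$ lies *over* $(j,u)$ and has *exemplar* $j$ and *time* $t$. Distances to $p$ mean distances to $j$. The arrival is *early* if $t\le\gamma$ and *late* otherwise.

Each group $G$ defines a map $T_G$ on arrivals. It fixes every early arrival. For a late arrival $p$ with time $t$, let

$$V_G(p)=\min_{c\in G}\big[\rho(p,c)+\kappa(t)R_c\big], \tag{4}$$

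and let $c=c_G(p)$ be the minimizer of smallest index. If there is an arrival over $B_c$ with time less than $t$, then $T_G(p)$ is the earliest such arrival. Otherwise $T_G(p)=p$.

Each data point $i$ now performs a walk.

1. If there is an early arrival over $A_i$, start at the first one in the distance order of $A_i$. Otherwise start at the earliest arrival over $A_i$.
2. Visit the groups containing $i$ from smallest to largest. At group $G$, apply $T_G$ repeatedly until an application leaves the arrival unchanged.
3. Let $M(i)$ be the exemplar of the final arrival.

Each move decreases the time, so the walk terminates. The process need only be generated until time $\gamma$ has passed and every $A_i$ has an arrival. This takes expected time at most $\gamma+1+\ln N$, and arrivals occur at rate $|\mathcal J|$. The expected running time is therefore polynomial.

#### 3.3.2 The number of clusters in a group

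Condition on $a$ and fix $G$. When the walk of a point $i\in G$ finishes with $G$, it is at a fixed point of $T_G$. This arrival lies over $Y_G$, because the walk has so far used only $A_i$ and sets $B_c$ with $c\in G$.

Since the groups are nested, all points of $G$ subsequently visit the same groups. Two of these walks that are now at the same arrival therefore end at the same exemplar. Hence $|M(G)|$ is at most the number of fixed points of $T_G$ over $Y_G$.

We use the Mecke formula [22]: a Poisson process $\Pi$ with intensity measure $\mu$ satisfies

$$\mathbb E\sum_{p\in\Pi}g(p,\Pi)=\int\mathbb E\,g(p,\Pi\cup\{p\})\,d\mu(p)$$

for nonnegative measurable $g$. The point $c_G(p)$ depends only on $p$, and $|B_c|=a$ for every $c$. So a late arrival inserted at time $t$ is fixed with probability $e^{-at}$. Thus

$$\mathbb E\big[\,|M(G)|\;\big|\;a\big]\le|Y_G|\Big(\gamma+\int_\gamma^\infty e^{-at}\,dt\Big)=|Y_G|\Big(\gamma+\frac{e^{-a\gamma}}a\Big).$$

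For $G=\mathcal N$ the fixed points are the final arrivals. Counting only those with exemplar $j$ gives the same bound for the probability that $j$ is used, with $\xi_j$ in place of $|Y_G|$. Averaging over $a$, the last two inequalities of Eq. (3) hold with the factor

$$\alpha=\gamma+\frac{E_1(a_0\gamma)-E_1(\gamma)}{1-a_0}. \tag{5}$$

#### 3.3.3 The length of a walk

Condition on $a$ and follow the walk of one point $i$. If it starts at an early arrival, it never moves. Suppose that it starts at a late one. Its *history* consists of the starting arrival and the outcomes of all applications of the maps so far.

**Lemma 1.** *Suppose that the walk is at a late arrival with time $t$. Given the history, and given that the next application makes a move, the new time is stochastically no larger than a uniform variable on $(0,t)$.*

*Proof.* Let $D$ be the union of $A_i$ and all sets $B_c$ examined so far. There is no arrival over $D$ before time $t$. Indeed, this holds at the start. Each application then either finds no earlier arrival over $B_c$ or moves to the earliest one, and both outcomes preserve the property.

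The sets $A_i$ and $B_c$, $c\in\mathcal N$, cut $\Omega$ into finitely many cells with independent Poisson processes. Each set to be examined is determined by the preceding history, and only cells inside $D$ have been examined. Given the history, the process over $\Omega\setminus D$ therefore has its original law.

Let $B_c$ be the next set and $\mu=|B_c\setminus D|$. A move occurs exactly when the first arrival over $B_c\setminus D$ precedes $t$. Given a move, the new time has density proportional to $e^{-\mu t'}$ on $(0,t)$. This density is decreasing, which proves the claim. □

The next lemma removes the dependence on the depth.

**Lemma 2.** *Suppose that the walk is at a late arrival $p$ and is about to apply $T_G$. Given the history, the total length of all its remaining moves has $q$-norm at most $V_G(p)$.*

*Proof.* Let $\psi(t)=1$ for $t\le\gamma$ and $\psi(t)=2+\kappa(t)$ for $t>\gamma$. This function is nondecreasing. We first check that

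$$\int_0^t\psi(t')^q\,dt'\le t\,\kappa(t)^q,\qquad t\ge\gamma. \tag{6}$$

The two sides agree at $t=\gamma$. Their derivatives are $(2+\kappa)^q$ and $\kappa^q+(3^q-1)\kappa^{q-1}$. By convexity, $(1+2x)^q\le1+(3^q-1)x$ on $[0,1]$. Taking $x=1/\kappa$ proves Eq. (6).

We now prove the lemma for the length covered in the next $n$ applications, by induction on $n$. Monotone convergence then gives the full statement. The case $n=0$ is trivial. Let $t$ be the time of $p$ and $c=c_G(p)$. It suffices to prove the bound conditionally on each of two cases.

**First case: $T_G(p)=p$.** The walk either ends or passes to a group $G'\supset G$. By Eq. (4), $V_{G'}(p)\le V_G(p)$, and the induction hypothesis applies.

**Second case: the walk moves to $p'$, with time $t'$.** Since $p'$ lies over $B_c$, the move has length at most $\rho(p,c)+R_c$. If $p'$ is early, there are no more moves. If it is late, the induction hypothesis bounds the $q$-norm of the rest by

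$$V_G(p')\le\rho(p',c)+\kappa(t')R_c\le\big(1+\kappa(t')\big)R_c.$$

Given $p'$, the whole length therefore has $q$-norm at most $\rho(p,c)+\psi(t')R_c$. Now average over $p'$. By Minkowski's inequality, Lemma 1 and Eq. (6), the $q$-norm is at most

$$\rho(p,c)+R_c\Big(\frac1t\int_0^t\psi(t')^q\,dt'\Big)^{1/q}\le\rho(p,c)+\kappa(t)R_c=V_G(p).\qquad\square$$

If the walk starts at a late arrival $p_0$ with time $t_0$, take $c=i$ in Eq. (4). Lemma 2 then shows that $\rho(i,M(i))$ has conditional $q$-norm at most

$$2\rho(i,p_0)+\kappa(t_0)R_i.$$

The first early arrival in the distance order of $A_i$ has position $s\in(0,1]$ with density $\gamma e^{-\gamma s}$. With the remaining probability $e^{-\gamma}$ there is none. In that case $p_0$ has a uniform position $S$ and time $\gamma+X$, where $X$ is a standard exponential variable. Consequently

$$\mathbb E\,d_{i,M(i)}\le\int_0^1r_i(s)^q\,\gamma e^{-\gamma s}\,ds+e^{-\gamma}\,\mathbb E\big[2r_i(S)+\kappa(\gamma+X)\,r_i(a)\big]^q, \tag{7}$$

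where $S$, $X$ and $a$ are independent.

#### 3.3.4 Choice of the parameters

Integration by parts gives $\mathbb E\ln(1+X/\gamma)=e^\gamma E_1(\gamma)$.

**General $q$.** Since $r_i$ is nondecreasing and $e^{-\gamma s}$ is decreasing, the integral in Eq. (7) is at most $(1-e^{-\gamma})\bar d_i$. Also $\mathbb E\,r_i(a)^q\le\bar d_i/(1-a_0)$. By Minkowski's inequality, $\mathbb E\,d_{i,M(i)}\le\beta\,\bar d_i$, where

$$\beta=1-e^{-\gamma}+e^{-\gamma}\bigg(2+\Big(\frac{\mathbb E\,\kappa(\gamma+X)^q}{1-a_0}\Big)^{1/q}\bigg)^q. \tag{8}$$

Any fixed choice of $\gamma$ and $a_0$ gives a finite constant $\max(\alpha,\beta)$.

For the Remark, take $\gamma=\varepsilon/2$ and $a_0=1/(1+\varepsilon/2)$. Then $\alpha\le\gamma+1/a_0=1+\varepsilon$ and $\beta=O_q(\varepsilon^{-1}\log^q(2/\varepsilon))$.

**The case $q=2$.** Take $\gamma=2.8$ and $a_0=0.6$. We have

$$E_1(1.68)<0.0769,\qquad E_1(2.8)>0.0168,\qquad e^{2.8}E_1(2.8)<0.2772.$$

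Eq. (5) gives $\alpha<2.96$. Put $x=X/\gamma$. From $\ln^2(1+x)\le x^2/(1+x)$ we get

$$\mathbb E\ln^2(1+x)\le\gamma^{-1}-1+\gamma e^\gamma E_1(\gamma)<0.1334.$$

Since $\kappa(\gamma+X)=1+4\ln(1+x)$, its second moment is below $5.36$. Eq. (8) gives $\beta<2.89$. So we may take $C_2=3$.

**The case $q=1$.** Take $\gamma=1.5$ and $a_0=0.575$. We have

$$E_1(0.8625)<0.2779,\qquad 0.1000<E_1(1.5)<0.1001.$$

Eq. (5) gives $\alpha<1.919$.

The right side of Eq. (7) is now linear in $r_i$, and so is $\bar d_i$. Up to a null set, $r_i$ is a nonnegative combination of the functions $\mathbf 1\{s>u\}$ with $0\le u<1$. For such a function $\bar d_i=1-u$, and the right side of Eq. (7) equals

$$\varphi(u)=e^{-\gamma u}-e^{-\gamma}+2e^{-\gamma}(1-u)+\big(e^{-\gamma}+2E_1(\gamma)\big)\min\Big\{1,\frac{1-u}{1-a_0}\Big\}.$$

We need $\varphi(u)\le1.92(1-u)$. The function $\varphi$ is convex on $[0,a_0]$ and on $[a_0,1]$, so it suffices to check three points:

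$$\varphi(0)<1.65,\qquad \varphi(a_0)<0.813<1.92\,(1-a_0),\qquad \varphi(1)=0.$$

So we may take $C_1=1.92$. This proves Theorem 1. □

### 3.4 Proof of Theorem 2

Fix a positive integer $B\ge4C$ and put $k=2B$. We use Lovász's theorem [19] in the following form. If the $k$-subsets of a $3k$-set are colored so that disjoint sets receive different colors, then at least $k+2$ colors are used.

#### 3.4.1 List systems

Let $H$ and $Q$ be large integers. We call the strings $z\in[Q]^H$ *leaves*, and write $z|h$ for the prefix of length $h$. The letters $U,W$ denote $k$-subsets of $[H]$, and $I$ denotes a $3k$-subset.

A *list system* consists of sets of leaves $L(z,U)$ and $L(z,I)$ with three properties:

- $L(z,U)$ depends on $z$ only through $z|\max U$.
- Every leaf in $L(z,U)$ begins with $z|\min U$.
- $L(z,I)$ meets $L(z,U)$ whenever $U\subset I$.

**Lemma 3.** *For suitable $H$ and $Q\ge2$, no random list system satisfies $\mathbb E|L(z,U)|\le B$ and $\mathbb E|L(z,I)|\le B$ for all $U$ and $I$. Here $z$ is a uniform leaf independent of the system.*

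*Proof.* Choose $\varepsilon>0$ small and integers $T,Q$ large so that, with $\eta=(2B/T+2\varepsilon)^{1/2}$,

$$\varepsilon+k\eta\sqrt B+B/Q\le\tfrac12\,3^{-3k}. \tag{9}$$

Suppose that such a random system exists. Regard the indicator vector of $L(z,U)$ as an element $v_U$ of the Hilbert space of random vectors indexed by leaves. Then

$$\langle v_U,v_W\rangle=\mathbb E|L(z,U)\cap L(z,W)|\in[0,B].$$

If $\max U<\min W$, the coordinate $z_{\min W}$ is independent of $L(z,U)$. Every leaf of $L(z,W)$ agrees with $z$ in this coordinate. Hence

$$\langle v_U,v_W\rangle\le B/Q\qquad\text{if }\max U<\min W. \tag{10}$$

We extend this near-orthogonality to interleaved disjoint sets, within a suitable subset of $[H]$.

Color each $2k$-subset of $[H]$ by the table of inner products of its $k$-subsets. Index the table by relative positions, and round its entries down to multiples of $\varepsilon$. The number of colors does not depend on $H$. For large $H$, Ramsey's theorem gives a homogeneous set of size $3kT+2k$. Reserve its largest $2k$ elements for padding unions $U\cup W$ to size $2k$, and call the rest $Z$. For $U,W\subset Z$, the order type of the pair $(U,W)$ then determines an interval of length $\varepsilon$ containing $\langle v_U,v_W\rangle$.

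Split $Z$ into consecutive blocks $Z_1,\dots,Z_{3k}$ of size $T$. For a $k$-subset $P\subset[3k]$, let $\bar v_P$ be the average of $v_U$ over all $U$ with one element in each block $Z_p$, $p\in P$.

Suppose that $P'$ arises from $P$ by moving one element $p$ to $p'\notin P$ without passing another element of $P$. We claim that

$$\|\bar v_P-\bar v_{P'}\|\le\eta. \tag{11}$$

Fix the choices in the other $k-1$ blocks. There remain $2T$ vectors, indexed by $Z_p\cup Z_{p'}$. Any two of the corresponding sets have the same order type, so all inner products between different vectors lie in one interval $[b,b+\varepsilon]$ with $b\ge0$. The squared distance between the two block averages is therefore at most

$$2\,(B/T+b+\varepsilon)-2b=\eta^2.$$

Averaging over the fixed choices proves Eq. (11).

Now let $U,W\subset Z$ be disjoint. Let $(P,P')$ be the partition of $[2k]$ with the same order type. Move the elements of $P'$, largest first, to $P^*=\{2k+1,\dots,3k\}$. This takes $k$ moves of the kind just considered. Since $\|\bar v_P\|\le\sqrt B$, Eqs. (9)–(11) give

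$$\langle v_U,v_W\rangle\le\varepsilon+\langle\bar v_P,\bar v_{P'}\rangle\le\varepsilon+k\eta\sqrt B+\langle\bar v_P,\bar v_{P^*}\rangle\le\tfrac12\,3^{-3k}.$$

Fix $I\subset Z$. It has at most $3^{3k}$ pairs of disjoint subsets. So with probability at least $1/2$, the lists $L(z,U)$ and $L(z,W)$ are disjoint for all disjoint $U,W\subset I$. On that event, color each $U\subset I$ by a leaf in $L(z,I)\cap L(z,U)$. Disjoint sets receive different colors, so $|L(z,I)|\ge k+2$. Thus $\mathbb E|L(z,I)|\ge(k+2)/2>B$, a contradiction. □

There are finitely many list systems. By Lemma 3 and the minimax theorem, there are nonnegative weights $n_U,n_I$, with sum $n>0$, such that every list system satisfies

$$\sum_Un_U\,\mathbb E_z|L(z,U)|+\sum_In_I\,\mathbb E_z|L(z,I)|>Bn. \tag{12}$$

The inequality is strict, so after perturbing and scaling we may take all weights to be positive integers. In particular $n\ge3$.

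#### 3.4.2 The instance

We call the parts of the two partitions *rows* and *columns*.

- For each pair $(z,I)$, create $n_I$ rows of that type.
- For each $U$ and each string $y$ of length $\max U$, create $n_UQ^{H-\max U}$ columns of type $(y,U)$.

There are $nQ^H$ rows and columns in total. Whenever $U\subset I$, each row of type $(z,I)$ and each column of type $(z|\max U,\,U)$ form a *cell*. Let $\theta$ be the number of cells, and put

$$\Lambda=B\,\theta\,nQ^H.$$

Each such cell contains $\Lambda^{\min U}$ data points, all located at the leaf $z$. They belong to the row and the column of the cell. Every leaf is occupied.

Two different leaves whose longest common prefix has length $h$ are at distance $\Lambda^{-h/q}$, so their dissimilarity is $\Lambda^{-h}$. These distances are Euclidean. To see this, take orthonormal vectors $e_y$ indexed by prefixes, and map $z$ to $\sum_{h=1}^Hb_he_{z|h}$, where $2\sum_{h'>h}b_{h'}^2=\Lambda^{-2h/q}$ for $0\le h<H$.

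**The fractional solution.** For each nonempty prefix $y$, fix a data point $j(y)$ whose leaf begins with $y$. A point in a cell with parameters $(z,I,U)$ puts weight $1/k$ on $j(z|h)$ for each $h\in U$. Weights are added if these exemplars coincide.

Each such point costs at most $\Lambda^{-\min U}$, so each cell costs at most 1. All points of a column have the same weights, so $\sum_j\zeta_{Gj}=1$ for a column. For a row, $\sum_j\zeta_{Gj}\le|I|/k=3$. At most $2Q^H$ exemplars are used. For $\lambda\le\theta$ we obtain

$$0<\min F\le\theta+2\theta Q^H+3\theta nQ^H\le4\theta nQ^H.$$

**Integer solutions.** Fix an assignment. Suppose first that in some cell, no point is assigned to a leaf beginning with $z|\min U$. That cell alone costs at least $\Lambda^{\min U}\Lambda^{-(\min U-1)}=\Lambda$.

Otherwise, choose from each type a row or column that uses the fewest exemplars. Let $L(z,I)$ be the set of leaves used by the chosen row of type $(z,I)$. Let $L(z,U)$ be the set of leaves that begin with $z|\min U$ and are used by the chosen column of type $(z|\max U,\,U)$.

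For $U\subset I$, the chosen row and column share a cell, so these two lists meet. Hence we have a list system. By Eq. (12), the group penalties add up to at least

$$\theta Q^H\Big(\sum_Un_U\,\mathbb E_z|L(z,U)|+\sum_In_I\,\mathbb E_z|L(z,I)|\Big)>\Lambda.$$

In both cases $f\ge\Lambda$. Therefore $\min f\ge(B/4)\min F\ge C\min F$. □
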